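# Black-Box Model Selection in Linear and Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that is handed $M$ bandit agents would like to do nearly as well as the best of them would have done alone. Known black-box methods with $\sqrt n$ regret pay a factor $\sqrt M$ for this. Kassraie et al. (2023) obtained a $\log M$ dependence for particular linear agents, and left non-parametric rewards open. We determine the price of a $\log M$ dependence for *arbitrary* agents. Suppose that one agent has regret at most $\rho\sqrt t$ in isolation. If the reward lies in a linear or kernel space of effective dimension $D$, we attain regret $\tilde O(\sqrt{D(\rho+\log M)n})$, and we prove a matching lower bound. For $M$ different kernels that share an exploratory design, the same algorithm has a bound that is logarithmic in $M$ and free of the ambient dimension. For unrestricted rewards with contexts, the optimal rate is $n^{2/3}$, even with three actions. Our algorithm runs exponential weights over entire hallucinated runs of the agents.

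## 1 Introduction

A bandit algorithm is usually built around a guess about the reward, such as a feature map, a kernel or a shape constraint. Given $M$ such algorithms, or agents, it is natural to combine them under a master. The difficulty is that an agent improves only if it receives the feedback it asks for. Dividing the rounds among the agents costs a factor $\sqrt M$ in regret. Agarwal et al. (2017) asked whether this can be reduced to $\log M$ without harming the dependence on the other parameters.

Kassraie et al. (2023) proposed to *hallucinate* the feedback that is not observed. Their algorithm, ALExp, scores all agents with one shared Lasso estimate. Its regret is polylogarithmic in $M$ and grows as $n^{3/4}$. The guarantee needs finite-dimensional, linearly independent models, and a correct agent that runs a ridge-based greedy or UCB policy on the master's data. A general agent may be useless on data that it did not choose. Can hallucination reproduce what an arbitrary agent would have achieved alone, and can it do so for non-parametric rewards?

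We answer both questions. Our method hallucinates whole runs of the agents, and uses every real observation to make all of these runs more faithful. In a space of effective dimension $D$, shadowing the first $m$ steps of all agents costs only $\tilde O(D\sqrt m)$ regret beyond the usual cost of following $M$ fixed experts (Theorem 1). An agent with regret $\rho\sqrt t$ therefore costs about as much as $e^{\rho}$ fixed experts, and this is optimal (Theorem 3). Without structure on the reward, $\sqrt n$ regret and $\log M$ dependence are incompatible (Theorem 4).

**Table 1.** Regret of bandit model selection. Logarithms of $n$ are omitted, as is the model dimension for ALExp.

| | Correct agent | Reward | Regret |
|---|---|---|---|
| Corralling | arbitrary | arbitrary | $\rho\sqrt{Mn}$ |
| ALExp | greedy or UCB | linear, $C_{\min}>0$ | $n^{3/4}\sqrt{\log M}+C_{\min}^{-1}\sqrt{n\log^3M}$ |
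| Corollary 2(a), Theorem 3 | arbitrary | effective dimension $D$ | $\sqrt{D(\rho+\log M)n}$, tight |
| Corollary 2(b) | arbitrary | $M$ kernels, design value $G$ | $(G(\rho+\log M))^{1/3}n^{2/3}$ |
| Theorem 4 | arbitrary | arbitrary, contexts, three actions | $(\rho^2+\log M)^{1/3}n^{2/3}$, tight in $\rho,n$ |

## 2 Related Work

Black-box masters attain regret of order $\rho\sqrt{Mn}$ when tuned with $\rho$ (Agarwal et al., 2017; Pacchiano et al., 2020; Cutkosky et al., 2020). With finitely many actions, EXP4 over learning experts gives a $\log M$ dependence at the rate $n^{2/3}$ (Maillard and Munos, 2011). The lower bounds of Marinov and Zimmert (2021) and Zhu and Nowak (2022) concern models of different complexities. Ours hold when all agents make the same promise, and that promise is known.

Other $\log M$ bounds estimate the parameter of the correct model (Abbasi-Yadkori et al., 2012; Hao et al., 2020; Moradipari et al., 2022; Kassraie et al., 2023). They pay for the size of that model, even if its agent exploits further structure. Our bounds use the agent's own regret.

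The closest idea to ours is due to Chen et al. (2024) and Hanneke and Wang (2025). They observe that a successful agent, when run on artificial rewards, still finds a good action with a probability that is at worst exponentially small. Their artificial environment is fixed. We learn it online, which is what permits $\sqrt n$ regret.

We also use several standard tools:

- exponential weights with optimal-design exploration (Bubeck et al., 2012; see Zhang et al., 2026, for kernels);
- a leverage bonus (Bartlett et al., 2008) and weight sharing (Herbster and Warmuth, 1998);
- estimators indexed by pairs of models (Juditsky and Nemirovski, 2020);
- in the lower bounds, coset coding (Ozarow and Wyner, 1984) and costly informative actions (Hao et al., 2020).

## 3 Problem Setting

In round $t$ the learner selects $x_t$ from a compact metric space $\mathcal X$ and observes $y_t=r(x_t)+\varepsilon_t$. The noise is i.i.d. standard Gaussian and $|r|\le1$. With $r^\star=\max_x r(x)$, the regret is
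$$R(n)=\mathbb E\sum_{t=1}^n\big(r^\star-r(x_t)\big).$$
We assume $n\ge3$, and write $c,C$ for positive absolute constants that may change between lines.

**Agents.** An agent is any measurable rule that maps a random seed and its own past rewards to an action. The master may simulate the agents on rewards of its choice. Let $R_j(t)$ be the regret of agent $j\in[M]$ when it interacts with $r$ *alone*. For $\rho\ge1$, agent $j$ is **$\rho$-good** if $R_j(t)\le\rho\sqrt t$ for all $t\le n$.

**Models.** Agent $j$ comes with a continuous feature map $\phi_j$ into a separable Hilbert space. Model $j$ is **correct** if $r=\langle\theta,\phi_j(\cdot)\rangle$ with $\|\theta\|\le B$, where $B$ is known. The maps may overlap or coincide, and an agent need not use its map. Set $\phi_{ij}=(\phi_i,\phi_j)$ for $i\ne j$, and $\phi_{jj}=\phi_j$.

Let $\lambda=1/(nB^2)$. For a feature map $\phi$ and a distribution $p$ on $\mathcal X$, put $\Sigma_p=\int\phi\otimes\phi\,dp$ and
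$$\kappa^\phi_p(x,x')=\langle\phi(x),(\Sigma_p+\lambda I)^{-1}\phi(x')\rangle .$$
The leverage of an action is
$$w_p^\phi(x)=\kappa_p^\phi(x,x)=\sup_{\theta\ne0}\frac{\langle\theta,\phi(x)\rangle^2}{\int\langle\theta,\phi\rangle^2dp+\lambda\|\theta\|^2}.\tag{1}$$
The effective dimension is $D(\phi)=\sup_p\int w_p^\phi\,dp$. It is at most the dimension of the span of $\phi(\mathcal X)$. We write the superscript $ij$ in place of $\phi_{ij}$.

Some condition is needed for feedback to be shared, since $M$ fixed agents on $M$ unrelated arms already force regret of order $\min\{n,\sqrt{Mn}\}$. We consider two conditions.

**(D) Common space.** There is a continuous feature map $\psi$ such that each function $\langle\theta,\phi_{ij}\rangle$ equals $\langle\theta',\psi\rangle$ for some $\|\theta'\|\le\|\theta\|$, and $\max\{1,D(\psi)\}\le D$.

The concatenation of all maps is always a valid $\psi$. If all maps equal $\phi$, then $\sqrt2\phi$ is valid.

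**(G) Exploratory design.** There are a distribution $\pi$ and a number $G\ge1$ such that $w_\pi^{ij}(x)\le G$ for all $i,j,x$.

## 4 Method

As a warm-up, run every agent for $m$ steps on pure noise. The true run of an agent has relative entropy at most $m/2$ with respect to this artificial run. Exponential weights over runs, started from this prior, would pay about $\sqrt{D(m+\log M)n}$. Balancing this against $n\rho/\sqrt m$ leads only to $n^{3/4}$. To do better, we drive the relative entropy down while playing.

**Hallucinated runs.** We generate each artificial reward from $k$ biased signs. The integer $k\ge4$ is fixed in Lemma 7 and does not enter the regret. Let $h=k^{-1/2}$ and $s(i)=\lceil i/k\rceil$.

A *run* is a triple $z=(j,\omega,b)$ with $j\in[M]$ and $b\in\{\pm1\}^{km}$. The variable $\omega\sim\nu$ contains the agent's seed and independent $u_1,\dots,u_m\sim\mathrm{Unif}[-1,1]$. The actions $X_1,\dots,X_m$ of the run are those taken by agent $j$ when it receives the rewards
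$$Y_s=h\Big(u_s+\sum_{i:\,s(i)=s}b_i\Big).$$
In particular, $X_{s(i)}$ is determined by $(j,\omega,b_1,\dots,b_{i-1})$.

The master maintains a distribution $Q_t$ over runs, described by two objects:

- the density $q_t\ge1/n$ of $(j,\omega)$ with respect to $\mathrm{Unif}[M]\otimes\nu$;
- the *beliefs* $\mu_{t,i}=\mu_{t,i}(j,\omega,b_1,\dots,b_{i-1})\in[-1,1]$, where $b_i$ has conditional mean $h\mu_{t,i}$.

A belief is the mean reward that the master hallucinates at that point of the run.

**Scores.** After drawing $x_t\sim p_t$ and observing $y_t$, define
$$\hat r_t^{ij}(x)=\kappa_{p_t}^{ij}(x,x_t)\,y_t,\qquad w_t^{ij}=w_{p_t}^{ij}.$$
Both are symmetric in $i,j$. Consider runs $z,z'$ with labels $j,j'$ and actions $X_s,X'_s$. Abbreviate $\hat r=\hat r_t^{jj'}$ and $w=w_t^{jj'}$, and let
$$
\begin{aligned}
S_t(z,z')={}&\frac1m\sum_{s=1}^m\Big[\eta_t\big(\hat r(X_s)-\hat r(X_s')\big)+\eta_t^2\big(w(X_s)+w(X_s')\big)\Big]\\
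&+\frac2t\sum_{i=1}^{km}h\,(b_i-h\mu_{t,i})\big(\hat r(X_{s(i)})-\mu_{t,i}\big).
\end{aligned}\tag{2}
$$
Here the signs and beliefs are those of $z$.

The first line compares the estimated returns of the two runs, with a bonus that offsets the regularization bias. The second line is the *consistency score*. It is positive when the artificial rewards of $z$ depart from the beliefs in the same direction as the real data.

> **Algorithm 1: RunExp**
>
> **Inputs:** $n$, run length $m$, design $\pi$, $\Gamma\ge1$, $\bar\gamma\in[0,1/4]$. Set
> $$\ell=\log(Mn),\qquad t_0=\lceil64\Gamma\sqrt m+1024\Gamma\ell\rceil,$$
> $$\eta_t=\frac{2\sqrt m}t+\sqrt{\frac\ell{\Gamma t}},\qquad\gamma_t=\bar\gamma+8\Gamma\eta_t .$$
>
> **Initialization.** Play $p_t=\pi$ for $t\le t_0$. Let $q_{t_0+1}=1$. On a run with label $j$, let $\mu_{t_0+1,i}$ be $t_0^{-1}\sum_{t\le t_0}\hat r_t^{jj}(X_{s(i)})$, clipped to $[-1,1]$.
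>
> **For** $t=t_0+1,\dots,n$:
>
> 1. Let $\bar p_t$ be the law of $X_s$ when $z\sim Q_t$ and $s\sim\mathrm{Unif}[m]$.
> 2. Draw $x_t\sim p_t=\gamma_t\pi+(1-\gamma_t)\bar p_t$ and observe $y_t$.
> 3. Set $S_t(z)=\mathbb E_{z'\sim Q_t}S_t(z,z')$ and $d\tilde Q\propto e^{S_t}dQ_t$. Let $\tilde q$ and $h\tilde\mu_i$ be the marginal density and the conditional means of $\tilde Q$.
> 4. Set $q_{t+1}=(1-1/n)\tilde q+1/n$, and obtain $\mu_{t+1,i}$ by clipping $\tilde\mu_i$ to $[-1,1]$.

For $t\ge t_0$ we have $\eta_t\le1/(16\Gamma)$, and hence $\gamma_t\le3/4$.

## 5 Main Results

**Parameters.** Under (D), take $\Gamma=D$ and $\bar\gamma=0$, and let $\pi$ maximize $\log\det(I+\Sigma_p/\lambda)$ for the map $\psi$. Under (G), take the given $\pi$, any $\bar\gamma\in(0,1/4]$, and $\Gamma=G/\bar\gamma$.

**Theorem 1 (Oracle inequality).** Under either condition, for every $m\ge1$ and every correct model $j$, RunExp satisfies
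$$R(n)\le\frac nm R_j(m)+2\bar\gamma n+C\Big(\Gamma\sqrt m\,\log n+\sqrt{\Gamma n\log(Mn)}\Big).$$

The theorem assumes nothing about the agents. For example, let $\mathcal F_1,\dots,\mathcal F_M$ be arbitrary subsets of the models, and let agent $j$ be a minimax policy for $\mathcal F_j$ at horizon $m$. We then obtain a regret bound for $\bigcup_j\mathcal F_j$ with no convexity or entropy condition on the subsets.

**Corollary 2 (Cumulative regret).** Suppose that some correct model has a $\rho$-good agent, and let $\Lambda=\rho\log n+\log M$. When tuned with $\rho$, RunExp satisfies:

(a) under (D) with $D\ge\rho$, $\quad R(n)\le C\sqrt{D\Lambda n}$;

(b) under (G) with $G\ge\rho$, $\quad R(n)\le C(G\Lambda)^{1/3}n^{2/3}$.

Apart from logarithms and the $\log M$ term, bound (a) is the geometric mean of the agent's regret $\rho\sqrt n$ and the regret $D\sqrt n$ of learning the whole space. One might hope for the additive bound $\rho\sqrt n+\sqrt{Dn\log M}$ instead. The next theorem rules this out, even for a master that knows the code of every agent.

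**Theorem 3 (Lower bound for linear rewards).** Let $M,D\ge2$ be integers and $1\le\rho\le D$. There are a finite action set, one feature map into $\mathbb R^D$, and $M$ agents with the following property. For every master there is a linear reward with $|r|\le1$ for which some agent is $\rho$-good and
$$R(n)\ge\frac c{\log^2n}\min\Big\{n,\;D\sqrt n,\;\rho\sqrt{Mn},\;\sqrt{D(\rho+\log M)n}\Big\}.$$

**Unrestricted rewards.** Feedback can also be shared without any reward model, provided that there are few actions. Suppose that each round begins with an i.i.d. context, that there are $K$ actions, and that the mean reward is an arbitrary $[-1,1]$-valued function of context and action. Regret is measured against the best action for each context. This is the setting of EXP4, whose rate against fixed experts is $\sqrt{Kn\log M}$ (Auer et al., 2002). Learning agents are more expensive.

**Theorem 4 (Unrestricted rewards).**

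(a) Given $\rho$, there is a master with $R(n)\le C\big(K(\rho^2+\log(Mn))\big)^{1/3}n^{2/3}$ whenever some agent is $\rho$-good.

(b) Let $n\ge C$ and $1\le\rho\le\sqrt n$. There is a problem with $K=3$, a known context distribution, and $M\le C(n\log n/\rho^2)^{1/3}$ agents with the following property. For every master there is a reward for which some agent is $\rho$-good and
$$R(n)\ge c\,\rho^{2/3}n^{2/3}/(\log n)^{1/3}.$$

Part (a) is a simple use of the replay method of Li et al. (2011). Part (b) excludes every bound of the form $\mathrm{poly}(K,\rho,\log M)\,n^{\alpha}$ with $\alpha<2/3$. This answers the question of Agarwal et al. (2017) negatively for arbitrary agents and unrestricted rewards.

### 5.1 Proof Sketch

**Relative entropy of the true run.** Let $P$ be the law of runs of a correct agent when every belief equals the true reward, and let $\Phi_t=\mathrm{KL}(P\|Q_t)$. Up to an additive $\ell$, this potential is controlled by the total squared error of the beliefs along a run drawn from $P$.

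The consistency score has mean zero under $Q_t$. Under $P$, its mean is proportional to that same squared error. The update therefore contracts the potential by a factor $1-1/t$.

**Cost of the contraction.** Under $Q_t$, the consistency score is a martingale along the run. Its variance is thus of order $m\Gamma/t^2$, rather than $m^2\Gamma/t^2$. The choice $\eta_t\ge2\sqrt m/t$ absorbs this variance into the usual second-order term of exponential weights, and produces the term $\Gamma\sqrt m\log n$.

**Lower bounds.** The optimal behaviour is determined by a secret. Each agent owns a vault of bits that can be read through noisy, suboptimal actions, and one vault encodes the secret. The code ensures that a partial reading of a vault is nearly independent of the secret. The master must then read many vaults or learn the secret directly.

### 5.2 Discussion

**Rate Optimality.** For $D/\rho\le M\le e^D$, Corollary 2(a) and Theorem 3 show that the minimax regret is $\min\{n,\sqrt{D(\rho+\log M)n}\}$, up to powers of $\log n$. For smaller $M$, Theorem 3 shows that the corralling rate $\rho\sqrt{Mn}$ cannot be improved.

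The exponent $2/3$ in Corollary 2(b) is necessary already for sparse linear models (Hao et al., 2020). We do not claim that the dependence on $\rho$ in that bound is optimal.

**Kernel Selection.** Condition (G) holds automatically for continuous stationary kernels on a torus. For uniform $\pi$, the function $w_\pi^{ij}$ is constant by (1), so it equals its mean. If $a_{i,\xi}$ are the Fourier coefficients of kernel $i$, this mean is at most
$$\sum_\xi\frac{a_{i,\xi}+a_{j,\xi}}{a_{i,\xi}+a_{j,\xi}+\lambda}\le D(\phi_i)+D(\phi_j).$$
Corollary 2(b) therefore selects among any $M$ such kernels with a $\log M$ dependence, however much they overlap.

**Comparison with ALExp.** Let $C_{\min}$ be the smallest eigenvalue of the covariance of the concatenated $d$-dimensional maps under the best design. If each map has norm at most one, then (G) holds with $G=2/C_{\min}$.

Kassraie et al. (2023) normalize the entire concatenation. Taking the trace gives $Md\le1/C_{\min}$, so (D) holds with $D=1/C_{\min}$. With standard linear agents, Corollary 2(a) gives $\tilde O(\sqrt{(d+\log M)n/C_{\min}})$, with no $n^{3/4}$ term.

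**Adaptive and Anytime.** Under (D), the choice $m=\lceil n/D\rceil$ needs no knowledge of $\rho$. It gives $\tilde O(\sqrt{Dn}\,(\rho+\sqrt{\log M}))$ for every $\rho$ at once. If an agent is $\rho$-good at all horizons, restarting at powers of two removes the need to know $n$, at a constant factor in the regret.

## 6 Conclusion

Hallucinated feedback suffices to compete with arbitrary agents at a cost logarithmic in their number. In a common linear or kernel space it preserves the $\sqrt n$ rate, up to the effective dimension, and the resulting bound is minimax optimal. For unrestricted rewards the optimal rate is $n^{2/3}$.

These results are statistical. RunExp takes exponential time as stated, uses knowledge of the noise law, and has guarantees in expectation. We leave open the best regret attainable with polynomially many simulated steps.

## A Results on Estimation and Simulation

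Let $\mathbb E_t$ denote expectation over $(x_t,y_t)$ given the past. Fix a correct model $j^\star$.

**Lemma 5 (Estimators).** For all $i,j,x$,
$$\mathbb E_t\,\kappa_{p_t}^{ij}(x,x_t)^2\le w_t^{ij}(x).$$
If $j^\star\in\{i,j\}$, then the bias $e(x)=\mathbb E_t\hat r_t^{ij}(x)-r(x)$ satisfies $e(x)^2\le w_t^{ij}(x)/n$.

*Proof.* Write $\phi=\phi_{ij}$ and $V=\Sigma_{p_t}+\lambda I$. The second moment equals $\langle\phi(x),V^{-1}\Sigma_{p_t}V^{-1}\phi(x)\rangle$, and $\Sigma_{p_t}\preceq V$.

If $j^\star\in\{i,j\}$, then $r=\langle\theta,\phi\rangle$ with $\|\theta\|\le B$, and $e(x)=-\lambda\langle\phi(x),V^{-1}\theta\rangle$. Cauchy–Schwarz gives
$$e(x)^2\le\lambda^2w_t^{ij}(x)\langle\theta,V^{-1}\theta\rangle\le\lambda B^2w_t^{ij}(x).\qquad\square$$

**Lemma 6 (Leverage).** Under either condition, $w_\pi^{ij}\le\Gamma$. For $t>t_0$ we also have
$$|\kappa_{p_t}^{ij}(x,x')|\le\frac1{8\eta_t},\qquad \mathbb E_{z,z'\sim Q_t}\frac1m\sum_sw_t^{jj'}(X_s)\le4\Gamma,$$
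where $z$ and $z'$ are independent.

*Proof.* Under (G), the first claim follows from $G\le\Gamma$.

Under (D), formula (1) gives $w_p^{ij}\le w_p^\psi$ for every $p$. The maximizer $\pi$ exists because $p\mapsto\Sigma_p$ is continuous from the weak topology to the trace norm. The derivative of the objective at $\pi$, in the direction of a point mass at $x$, is $w_\pi^\psi(x)-\int w_\pi^\psi d\pi$. This is nonpositive, so $w_\pi^\psi\le D$.

Next, $\Sigma_{p_t}+\lambda I\succeq\gamma_t(\Sigma_\pi+\lambda I)$. Hence $w_t^{ij}\le w_\pi^{ij}/\gamma_t\le1/(8\eta_t)$, and Cauchy–Schwarz gives the bound on $\kappa$.

For the last claim, under (G) we have $w_t^{ij}\le G/\bar\gamma=\Gamma$ everywhere. Under (D), the expectation is at most $\int w_{p_t}^\psi d\bar p_t\le D/(1-\gamma_t)\le4D$. $\square$

Let $P$ be the law on runs under which the label is $j^\star$, $\omega\sim\nu$, and $b_i$ has conditional mean $h\,r(X_{s(i)})$. This law does not depend on the master's data. Put
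$$r_P=\mathbb E_P\frac1m\sum_sr(X_s).$$

**Lemma 7 (Faithful simulation).** There is $k\ge4$, depending only on $m$ and $n$, for which
$$r_P\ge r^\star-R_{j^\star}(m)/m-2/n.$$

*Proof.* Let $F_{k,a}$ be the law of $h(u+b_1+\dots+b_k)$, where $u\sim\mathrm{Unif}[-1,1]$ and the signs have mean $ha$, all independent. If $a_k\to a$, the de Moivre–Laplace local limit theorem shows that the density of $F_{k,a_k}$ converges pointwise to that of $N(a,1)$. By Scheffé's lemma and compactness,
$$\sup_{|a|\le1}\mathrm{TV}(F_{k,a},N(a,1))\to0.$$

Choose $k$ so that this supremum is at most $1/(mn)$. Coupling the rewards one step at a time, we can make a run from $P$ agree with an isolated run of agent $j^\star$ with probability at least $1-1/n$. The claim follows from $|r|\le1$. $\square$

## B Proof of Regret Bound

Define
$$\Phi_t=\mathrm{KL}(P\|Q_t),\qquad v_t=\mathbb E_P\sum_ih^2\big(r(X_{s(i)})-\mu_{t,i}\big)^2,\qquad\bar r_t=\int r\,d\bar p_t.$$
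The relative entropy between signs with means $a$ and $a'$ is at most their chi-squared divergence, $(a-a')^2/(1-a'^2)$. Since $q_t\ge1/n$ and $h\le1/2$, the chain rule gives
$$\Phi_t\le\ell+\tfrac43v_t.\tag{3}$$

The next two lemmas evaluate the score under $P$ and under $Q_t$. In their proofs we drop the index $t$ from $\eta_t$ and $\mu_{t,i}$.

**Lemma 8 (Score of the true run).** For $t_0<t\le n$,
$$\mathbb E_t\mathbb E_PS_t(z)\ge\eta_t(r_P-\bar r_t)+\frac{\Phi_t-\ell}t-\frac1n.$$

*Proof.* A run from $P$ has label $j^\star$, so the bias bound of Lemma 5 applies for every $z'$. It implies $\eta|e|\le\eta^2w/2+1/(2n)$. Hence the first line of (2), averaged over $z\sim P$, $z'\sim Q_t$ and $(x_t,y_t)$, is at least
$$\eta(r_P-\bar r_t)-\frac1n+\frac{\eta^2}2\bar w,\qquad\text{where }\ \bar w=\mathbb E_{z\sim P,\,z'\sim Q_t}\frac1m\sum_sw(X_s).$$

For the second line, put $a_i=r(X_{s(i)})-\mu_i$. Under $P$, the variable $b_i-h\mu_i$ has conditional mean $ha_i$, and the other factor does not depend on $b_i$. The second line therefore has mean
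$$\frac2t\,\mathbb E\sum_ih^2a_i\big(a_i+e(X_{s(i)})\big).$$
Using $a(a+e)\ge\frac23a^2-\frac34e^2$ and $kh^2=1$, this is at least
$$\frac4{3t}v_t-\frac{3m}{2tn}\bar w\ \ge\ \frac4{3t}v_t-\frac38\eta^2\bar w,$$
because $\eta^2\ge4m/t^2$ and $t\le n$. Add the two bounds and apply (3). $\square$

**Lemma 9 (Normalization).** For $t>t_0$,
$$\mathbb E_t\log\mathbb E_{Q_t}e^{S_t(z)}\le C\eta_t^2\Gamma.$$

*Proof.* Let $z,z'\sim Q_t$ be independent. By Jensen's inequality, $\mathbb E_ze^{S_t(z)}\le\mathbb E_{z,z'}e^{S_t(z,z')}$.

**Step 1.** Fix $x_t,y_t$ and $z'$. Write $S_t(z,z')=L+N$, where $L$ is the first line of (2) and
$$N=\sum_ic_i(b_i-h\mu_i),\qquad c_i=\frac{2h}t\big(\hat r(X_{s(i)})-\mu_i\big).$$
The coefficients $c_i$ are predictable along the run, and
$$U:=\sum_ic_i^2\le\frac{2\eta^2}m\sum_s\big(\hat r(X_s)^2+1\big).$$

Applying Hoeffding's lemma to one sign at a time gives $\mathbb E_ze^{2N-2U}\le1$. By Cauchy–Schwarz, and then Jensen's inequality over a uniform $s\in[m]$,
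$$\mathbb E_{z,z'}e^{L+N}\le\big(\mathbb E_{z,z'}e^{2L+2U}\big)^{1/2}\le\big(\mathbb E_{z,z',s}\,e^{F}\big)^{1/2},\tag{4}$$
where
$$F=2\eta\big(\hat r(X_s)-\hat r(X'_s)\big)+4\eta^2\hat r(X_s)^2+F_0,\qquad F_0=4\eta^2+2\eta^2\big(w(X_s)+w(X'_s)\big).$$

**Step 2.** Fix $z,z',s$ and $x_t$. Let $a=\eta\kappa_{p_t}^{jj'}(X_s,x_t)$ and $a'=\eta\kappa_{p_t}^{jj'}(X'_s,x_t)$. Both lie in $[-1/8,1/8]$ by Lemma 6.

For $y\sim N(r(x_t),1)$, the function $(a,a')\mapsto\mathbb E\exp(2(a-a')y+4a^2y^2)$ has second derivatives bounded by an absolute constant on this square, since $4a^2\le1/16$ and $|r|\le1$. By Taylor's theorem it is at most
$$1+2(a-a')r(x_t)+C(a^2+a'^2).$$
Lemma 6 and $\eta\le1/16$ also give $F_0\le1$, so $e^{F_0}\le1+2F_0$. Averaging over $x_t$ and using Lemma 5,
$$\mathbb E_te^F\le1+2\eta\,\mathbb E_t\big[\hat r(X_s)-\hat r(X'_s)\big]+C\eta^2\big(1+w(X_s)+w(X'_s)\big).$$

**Step 3.** Average over $z,z',s$. Exchanging $z$ and $z'$ leaves $\hat r$ unchanged, so the linear term vanishes. This holds even when both models are incorrect. Lemma 6 bounds the remaining terms by $1+C\eta^2\Gamma$. Take logarithms in (4) and use Jensen's inequality once more. $\square$

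**Proof of Theorem 1.** The initialization incurs regret at most
$$2\min\{n,t_0\}\le C\big(\Gamma\sqrt m+\sqrt{\Gamma\ell n}\big).$$
We may therefore assume $t_0<n$.

*Initial potential.* By Lemmas 5 and 6, and because $\mathbb E[y_t^2\mid x_t]\le2$, the initial estimate for model $j^\star$ has mean squared error at most $2\Gamma/t_0+\Gamma/n\le3\Gamma/t_0$ at each fixed action. Clipping does not increase this error. Since $P$ does not depend on the data, (3) gives
$$\mathbb E\Phi_{t_0+1}\le\ell+4m\Gamma/t_0.\tag{5}$$

*One round.* The exponential update satisfies
$$\mathrm{KL}(P\|\tilde Q)=\Phi_t-\mathbb E_PS_t+\log\mathbb E_{Q_t}e^{S_t}.$$
Consider step 4 of the algorithm through the chain rule. Mixing the density increases the marginal term by at most $\log\frac n{n-1}\le2/n$. Clipping moves each conditional mean toward the true one without crossing it, so it increases no conditional term. Lemmas 8 and 9 now give
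$$\mathbb E_t\Phi_{t+1}\le\Big(1-\frac1t\Big)\Phi_t+\frac{\ell+3}t-\eta_t(r_P-\bar r_t)+C\eta_t^2\Gamma.$$

*Summation.* The sequence $t\eta_t$ is nondecreasing, so $(1-1/t)/\eta_t\le1/\eta_{t-1}$. Divide by $\eta_t$ and telescope, using $\Phi_t\ge0$:
$$\sum_{t=t_0+1}^n(r_P-\mathbb E\bar r_t)\le\frac{\mathbb E\Phi_{t_0+1}}{\eta_{t_0}}+\sum_{t=t_0+1}^n\Big(\frac{\ell+3}{t\eta_t}+C\Gamma\eta_t\Big).$$
By (5), the first term is at most $\sqrt{\Gamma\ell t_0}+2\Gamma\sqrt m$. The sum is at most $C(\sqrt{\Gamma\ell n}+\Gamma\sqrt m\log n)$.

Finally, the regret in round $t>t_0$ is at most
$$(r^\star-r_P)+(r_P-\mathbb E\bar r_t)+2\gamma_t.$$
Sum over $t$, substitute $\gamma_t=\bar\gamma+8\Gamma\eta_t$, and apply Lemma 7. $\square$

**Proof of Corollary 2.** We first show that $R(n)\le2\bar\gamma n+C\sqrt{\Gamma\Lambda n}$. This is trivial if $\Gamma\log n>n$. Otherwise take $m=\lceil n\rho/(\Gamma\log n)\rceil$, which is at most $n$ because $\rho\le\Gamma$. Then
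$$\frac{n\rho}{\sqrt m}\le\sqrt{\Gamma\rho n\log n},\qquad\Gamma\sqrt m\log n\le2\sqrt{\Gamma\rho n\log n},\qquad\ell\le\Lambda,$$
so the claim follows from Theorem 1. This proves (a).

For (b), take $\bar\gamma=(G\Lambda/n)^{1/3}$. If this exceeds $1/4$, the bound follows from $R(n)\le2n$. $\square$

## C Proofs of Lower Bounds

### C.1 Secrets and Vaults

Both constructions have a secret $\zeta\in\mathbb F_2^\beta$ and vaults $W_1,\dots,W_{M_0}\in\mathbb F_2^{8\beta}$. There are two kinds of action.

- A *guess* has a mean reward that depends on the unknowns only through $\zeta$.
- A *reading* of cell $(j,i)$ has mean reward equal to a known constant plus $\sigma(-1)^{W_{j,i}}$.

Each round has a *miss* in $[0,1]$, determined by the secret, the action and the context, if there is one. Let $\mathcal L$ be the average miss over the $n$ rounds.

Fix $H\in\mathbb F_2^{\beta\times8\beta}$ such that $u^\top H$ has at least $2\beta$ ones for every $u\ne0$. Such a matrix exists. For uniform $H$, Hoeffding's inequality bounds the failure probability for each $u$ by $e^{-\beta}$, and $2^\beta e^{-\beta}<1$.

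Under $\bar{\mathbb P}$, the secret and all vaults are independent and uniform. Let $\mathbb P_j$ be $\bar{\mathbb P}$ conditioned on $HW_j=\zeta$.

**Lemma 10 (Vaults).** Suppose that every master has $\bar{\mathbb E}\mathcal L\ge3/8$. Let
$$N^\star=\frac{M_0\beta}{2\cdot10^5\,\sigma^2}.$$
Then for every master there is $j$ such that, with $\mathbb P_j$-probability at least $1/11$, either $\mathcal L\ge1/4$ or the master makes more than $N^\star$ readings.

*Proof.* Replace all readings after the first $\lfloor N^\star\rfloor$ by a fixed guess. It suffices to prove $\mathbb P_j(\mathcal L\ge1/4)\ge1/11$ for this modified master.

**Step 1.** Since $\mathcal L\le1$, the assumption gives $\bar{\mathbb P}(\mathcal L\ge1/4)\ge1/6$. Let $N_j$ count the readings of vault $j$, and set $T=10^{-4}\beta/\sigma^2$. As $\sum_jN_j\le M_0T/20$, some $j$ has $\bar{\mathbb P}(N_j>T)\le1/20$.

Let $\mathcal G$ be generated by $\zeta$, the master's seed, and the transcript stopped just before the outcome of reading number $\lfloor T\rfloor+1$ of vault $j$. The event $\{\mathcal L\ge1/4,\ N_j\le T\}$ belongs to $\mathcal G$.

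**Step 2.** The likelihood factorizes over cells, so under $\bar{\mathbb P}$ the bits of $W_j$ are independent given $\mathcal G$. Let $\tau_i=\bar{\mathbb E}[(-1)^{W_{j,i}}\mid\mathcal G]$.

Comparison with the experiment in which vault $j$ has $\sigma=0$ bounds the mutual information by $I(W_j;\mathcal G)\le\sigma^2T/2$. Pinsker's inequality, applied to each bit, then gives $\bar{\mathbb E}\sum_i\tau_i^2\le\sigma^2T$. Hence $\sum_i\tau_i^2\le\beta/100$ with probability at least $99/100$.

**Step 3.** On $\mathcal G$, the likelihood ratio is
$$\frac{d\mathbb P_j}{d\bar{\mathbb P}}=2^\beta\,\bar{\mathbb P}(HW_j=\zeta\mid\mathcal G)=1+\sum_{u\ne0}(-1)^{u^\top\zeta}\prod_{i:\,(u^\top H)_i=1}\tau_i.$$
Each product has $l\ge2\beta$ factors. On the event of Step 2, the AM–GM inequality bounds its absolute value by $(\beta/(100l))^{l/2}\le200^{-\beta}$. The likelihood ratio is then at least $99/100$.

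The two laws are therefore within total variation $1/50$ on $\mathcal G$. We conclude from $1/6-1/20-1/50>1/11$. $\square$

### C.2 Proof of Theorem 3

Replacing $D$ and $\rho$ by their minima with $n$ does not decrease the claimed bound, so assume $D\le n$. If a construction uses fewer than $M$ agents or $D$ features, we repeat agents and add zero features.

**Step 1: Guessing.** Let $A\ge2$ and $g\ge1$ be integers, and let $\zeta\in[A]^g$ be uniform. A guess $x\in[A]^g$ has mean reward
$$r(x)=\frac\epsilon g\sum_{l=1}^g\mathbf 1\{x_l=\zeta_l\}.$$
This is linear in $Ag$ indicator features. The miss of a guess is its fraction of wrong coordinates, and the miss of a reading is one. We claim that
$$n\epsilon^2\le Ag^2/16\quad\Longrightarrow\quad\bar{\mathbb E}\mathcal L\ge3/8.\tag{6}$$

Fix $l$ and all unknowns except $\zeta_l$. Let $T_a$ count the guesses with $x_l=a$. Let $\mathbb E_a$ refer to $\zeta_l=a$, and $\mathbb E_0$ to the reward with summand $l$ deleted. Pinsker's inequality gives
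$$\mathbb E_aT_a\le\mathbb E_0T_a+\frac{n\epsilon}{2g}\sqrt{\mathbb E_0T_a}.$$
The average over $a$ is at most $n/A+n/8\le5n/8$. This proves (6).

Now use no vaults, and take one constant agent for each guess. One of these agents has zero regret, while the master's average regret is $n\epsilon\,\bar{\mathbb E}\mathcal L$. Thus, whenever $A^g\le M$ and $Ag\le D$, we obtain the lower bound
$$c\min\{n,\ g\sqrt{An}\}.\tag{7}$$

**Step 2: Adding vaults.** Suppose $\rho\ge48\log_2n$. Let $g=\lfloor\rho/(16\log_2n)\rfloor$, and let $A$ be the largest power of two not exceeding $D/(2g)$. Then $2\le A\le n$, and the secret has $\beta=g\log_2A\le\rho/16$ bits. Set
$$M_0=\min\{M,\lfloor D/\rho\rfloor\},\qquad\sigma^2=768\,\beta\epsilon^2\log n/\rho^2\le\epsilon^2.$$

Add one action and one indicator feature for each cell, with mean reward $-\epsilon+\sigma(-1)^{W_{j,i}}$. The dimension is $Ag+8\beta M_0\le D$. Each reading has regret between $\epsilon$ and $3\epsilon$.

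Agent $j$ reads each cell of its vault $\lceil4\log n/\sigma^2\rceil$ times. It estimates each bit by the sign of the centered sum of its readings, and afterwards plays $H\hat W_j$. The reading stage has length
$$t_1\le48\beta\log n/\sigma^2=\rho^2/(16\epsilon^2).$$
Each bit is wrong with probability at most $n^{-2}$. If the stage ends by round $n$, then there are at most $n$ bits, so decoding fails with probability at most $1/n$. Whenever $HW_j=\zeta$, we therefore have, for $t\le n$,
$$R_j(t)\le3\epsilon\min\{t,t_1\}+\epsilon t/n\le4\epsilon\sqrt{t_1t}\le\rho\sqrt t.$$

Choose
$$\epsilon=c\min\Big\{1,\ g\sqrt{A/n},\ \rho\sqrt{M_0/(n\log n)}\Big\}.$$
For small enough $c$, we have $|r|\le1$, the premise of (6) holds, and $N^\star\ge n$. By Lemma 10, the master's regret under some $\mathbb P_j$ is at least $n\epsilon/44$. The same then holds for some reward in the support of $\mathbb P_j$.

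Since $Ag^2\ge cD\rho/\log n$ and $\rho^2M_0\ge\frac12\min\{\rho^2M,D\rho\}$, this regret is at least
$$\frac c{\log n}\min\big\{n,\ \rho\sqrt{Mn},\ \sqrt{D\rho n}\big\}.\tag{8}$$
If $\rho<48\log_2n$, then (8) follows instead from (7) with $g=1$ and $A=\min\{M,D\}$.

**Step 3: The $\log M$ term.** If $M\le n$ or $\log M\le\rho$, then (8) proves the theorem. Otherwise apply (7) with
$$g=\min\{\lfloor D/2\rfloor,\lfloor\log M/\log n\rfloor\},\qquad A=\lfloor D/g\rfloor\in[2,n].$$
This gives the lower bound $c(\log n)^{-1/2}\min\{n,D\sqrt n,\sqrt{Dn\log M}\}$, which completes the proof. $\square$

### C.3 Proof of Theorem 4(b)

Set
$$M=M_0=\big\lceil(40000\,n\log n/\rho^2)^{1/3}\big\rceil,\qquad\epsilon=1/M,\qquad\beta=\lceil4n\epsilon^2\rceil,\qquad\sigma=1/4.$$
For $n\ge C$ we have $\epsilon\le1/4$ and $n\epsilon^2\ge1$, so $\beta\le5n\epsilon^2$.

The context $(l,j,i)$ is uniform on $[\beta]\times[M]\times[8\beta]$. The guesses $x\in\{0,1\}$ have mean reward $\epsilon\mathbf 1\{x=\zeta_l\}$. The third action reads cell $(j,i)$ and has mean reward $-\frac12+\frac14(-1)^{W_{j,i}}$, so its regret lies in $[1/4,1]$. The miss is zero for a correct guess and one otherwise.

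**The agents.** During the first $t_1=\lceil800M\beta\log n\rceil$ rounds, agent $j$ reads whenever the context shows its own vault, and otherwise guesses $0$. It then decodes as before and follows $H\hat W_j$.

The number of readings of a given cell is $N\sim\mathrm{Bin}(t_1,1/(8M\beta))$. That cell is decoded incorrectly with probability at most
$$\mathbb Ee^{-N/32}\le\exp\big(-100(1-e^{-1/32})\log n\big)\le n^{-3}.$$
Since $8\beta\le n^2$, decoding fails with probability at most $1/n$.

Each round of the first stage has expected regret at most $1/M+\epsilon=2\epsilon$. If $HW_j=\zeta$, then for $t\le n$,
$$R_j(t)\le2\epsilon\min\{t,t_1\}+\epsilon t/n\le3\epsilon\sqrt{t_1t}\le\rho\sqrt t,$$
because $9\epsilon^2t_1\le40000\,n\epsilon^3\log n\le\rho^2$.

**The master.** Under $\bar{\mathbb P}$, flipping $\zeta_l$ changes the law of the history by a relative entropy of at most $n\epsilon^2/(2\beta)\le1/8$. By Pinsker's inequality the total variation is at most $1/4$. Each round therefore contains a correct guess with probability at most $5/8$, and $\bar{\mathbb E}\mathcal L\ge3/8$.

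Lemma 10 gives a $j$ for which the regret under $\mathbb P_j$ is at least $\frac1{44}\min\{n\epsilon,N^\star\}$. Since $N^\star\ge cM\beta\ge cn\epsilon$, this is at least $cn/M$, as claimed. $\square$

## D Proof of Theorem 4(a)

Let $\ell=\log(Mn)$. We may assume $K(\rho^2+\ell)\le n$, since otherwise the bound is trivial. Set
$$m=\big\lceil(n/K)^{2/3}(\rho^2+\ell)^{1/3}\big\rceil,$$
so that $\ell\le m\le n$. The master plays uniformly at random for two batches of $16Km$ rounds each.

Given its seed and history, an agent defines a map from contexts to actions. Replay each agent on the first batch. Keep a round only if the logged action agrees with the agent's current map, and stop after $m$ kept rounds. Agreement has probability $1/K$ whatever the context, so the kept rounds form an exact isolated run. The $m$ maps used by a $\rho$-good agent thus have expected average suboptimality at most $\rho/\sqrt m$.

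Estimate the value of each of the $Mm$ resulting maps by its average reward over the first $m$ agreeing rounds of the second batch. Play the map with the largest estimate in all remaining rounds.

For the analysis, imagine that both batches are extended indefinitely. By a Chernoff bound, the probability that any replay or estimate needs more than $16Km$ rounds is at most $2Mne^{-2m}\le2/n$. Given the first batch, each estimate averages $m$ independent $\sqrt2$-sub-Gaussian variables. The largest estimation error therefore has mean at most $2\sqrt{\log(2Mm)/m}$. Consequently,
$$R(n)\le64Km+4+\frac n{\sqrt m}\Big(\rho+4\sqrt{\log(2Mn)}\Big),$$
and substituting $m$ proves the claim. $\square$
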